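Claude

*Autonomous unpublished manuscript*

UDC 519.855

# STRONGLY CONVEX PARAMETRIC SEMI-INFINITE PROGRAMMING PROBLEMS: A PHASE RULE FOR GENERIC SPLITTING OF ACTIVE INDICES

**Keywords:** convex optimization, semi-infinite programming, parametric problems, active indices, generic perturbations

**Abstract.** We bound the number of active indices into which one active index of a convex semi-infinite program can split. The index set is a polytope in $\mathbb R^p$, the cost is strongly convex, the Slater condition holds, and the unperturbed active set is finite. A generic polynomial term is included in the perturbation, while the unperturbed problem is left unchanged. If the optimal value has a first-order expansion with quadratic remainder, then each index splits into at most $(p+1)(p+2)/2$ indices, regardless of the number of variables and of the degeneracy of the lower level problem. For smooth data this holds outside a set of perturbations whose measure tends to zero with the parameter. For analytic data the largest generic number is exactly $p$ under quadratic lower level growth, and exactly $p(p+3)/2$ under fourth-order growth together with the above expansion.

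## 1. Introduction

The local behavior of a parametric semi-infinite programming (SIP) problem is governed by its active indices. Their number determines the size of the system of optimality conditions that has to be followed as the parameter changes. Unlike a constraint of an ordinary nonlinear program, an active index can split into several.

Earlier work related to this phenomenon falls into three groups.

A. **Reduction to a finite problem.** An index that is a nondegenerate solution of the lower level problem does not split [2; 3]. The same fact underlies support recovery for sparse measures [4].

B. **Generic problems.** Degeneracies can be removed or classified by perturbing all the data [5–7]. This changes the unperturbed problem, and the resulting bounds on the number of active indices grow with the number of variables.

C. **Sensitivity without reduction.** Second-order conditions and derivatives of solutions are available in certain degenerate cases [8–10]. Kostyukova and Tchemisova [1] showed that, when the new active indices have derivatives, these derivatives solve a nonconvex quadratic problem. They assume a bound on the number of active indices and name its prediction as a goal for further work.

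We study this number for the problem

$$
\begin{aligned}
(\mathrm{SIP}(\varepsilon,u)):\qquad &\min_{x\in\mathbb R^n}\ f_*(x,\varepsilon),\\
&\text{s.t.}\quad f(x,t,\varepsilon)+\varepsilon u(t)\leqslant0\quad\forall t\in T:=\{t\in\mathbb R^p:a_i^\top t\leqslant b_i,\ i\in I\}.
\end{aligned}
$$

Here $\varepsilon\geqslant0$ is the parameter and $u$ is a polynomial. For each $u$ this is a problem of the type considered in [1]. The problem at $\varepsilon=0$ does not depend on $u$ and may be arbitrarily degenerate at its active indices. Only the direction in which we leave it is generic.

Suppose that the cost is strongly convex, the Slater condition holds, and the unperturbed active set is finite. Our bounds on the number of indices arising from one index, for generic $u$ of sufficiently high degree, are as follows. "Expansion" refers to Assumption 2.3 on the optimal value.

| Lower level growth | Further hypotheses | Upper bound | Examples have at least |
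|---|---|---|---|
| order 2 | analytic data | $p$ | $p$ |
| order 4 | analytic data, expansion | $p(p+3)/2$ | $p(p+3)/2$ |
| none assumed | expansion | $p(p+3)/2+1$ | $p(p+3)/2$ |
| order $k$ | none | $\binom{p+k-1}{p}$ | $\lfloor k/4\rfloor$ for $p=1$ |

None of these bounds involves $n$. By analogy with the Gibbs bound on the number of coexisting phases, we call them a phase rule. Without genericity there is no such bound, even for $p=2$ under quadratic growth. The results determine or bound the largest possible number of new indices; they do not give a formula for this number at a prescribed $u$.

The same method gives an estimate for fixed $\varepsilon$ with no assumption on the unperturbed active set. If $\nabla_xf$ is analytic in $t$ with fixed bounds, then a suitable random perturbation of size $\varepsilon$ leaves $O(\log^p(1/\varepsilon))$ active indices with high probability, uniformly in $n$. This order cannot be improved.

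## 2. Problem Statement, Notation, and Assumptions

The set $T$ is a compact polytope with nonempty interior, and $a_i\ne0$ for $i\in I$. The functions $f_*$ and $f$ are of class $C^\infty$, and $f$ is convex in $x$ for $t\in T$ and small $\varepsilon$. Let $\mathcal P_d$ be the space of polynomials in $t$ of degree at most $d$, equipped with Lebesgue measure. We fix an open ball $U\subset\mathcal P_d$.

**Assumption 2.1.** *There is $\bar x$ with $f(\bar x,t,0)<0$ for all $t\in T$. There is $\sigma>0$ such that $f_*(\cdot,\varepsilon)-\frac\sigma2\|\cdot\|^2$ is convex for all small $\varepsilon$.*

For small $\varepsilon$ and all $u\in U$, the problem then has a unique solution $x(\varepsilon,u)$, with optimal value $V(\varepsilon,u)$. Put

$$
F_{\varepsilon,u}(t):=f(x(\varepsilon,u),t,\varepsilon)+\varepsilon u(t),\qquad T_a(\varepsilon,u):=\{t\in T:F_{\varepsilon,u}(t)=0\}.
$$

A *multiplier* is a nonnegative measure $y$ on $T_a(\varepsilon,u)$ such that $x(\varepsilon,u)$ minimizes

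$$
L_{\varepsilon,u}(x,y):=f_*(x,\varepsilon)+\int_T\big(f(x,t,\varepsilon)+\varepsilon u(t)\big)\,dy.
$$

By the Slater condition, multipliers exist and their masses are uniformly bounded [10]. The solutions are uniformly bounded too, and limits of solution–multiplier pairs are again such pairs. Hence $x(\varepsilon,u)$ is continuous.

Let $x^0$, $V^0$, $T_a^0$ denote the solution, value and active set at $\varepsilon=0$, and let
$$g(t):=-f(x^0,t,0)\geqslant0,\qquad t\in T.$$

**Assumption 2.2.** *The set $T_a^0=\{t_j^0,\ j\in J^0\}$ is finite and nonempty.*

Choose disjoint closed balls $B_j$ centered at the points $t_j^0$. As $\varepsilon\to0$, all points of $T_a(\varepsilon,u)$ approach $T_a^0$. Let $N_j(\varepsilon,u)$ be the number, possibly infinite, of those in $B_j$. We say that $t_j^0$ *splits generically into at most $m$ indices* if

$$
\operatorname{meas}\{u\in U:N_j(\varepsilon,u)>m\}\to0\quad\text{as }\varepsilon\downarrow0 .
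$$

These sets are measurable, being countable unions of relatively closed sets.

As in [1], the first-order data define a pair of dual linear programs. For $\varkappa\in\mathbb R^n$, let

$$
h_\varkappa(t):=\nabla_xf(x^0,t,0)^\top\varkappa+\partial_\varepsilon f(x^0,t,0)+u(t).
$$

Problem (LP) is to maximize $\int(\partial_\varepsilon f(x^0,t,0)+u)\,dy$ over the multipliers of the unperturbed problem. Problem (DLP) is to minimize $\nabla_xf_*(x^0,0)^\top\varkappa$ subject to $h_\varkappa(t_j^0)\leqslant0$, $j\in J^0$. Let $V^1(u)$ be their common value plus $\partial_\varepsilon f_*(x^0,0)$. It depends only on the restriction of $u$ to $T_a^0$.

If $y^0$ solves (LP), then $V(\varepsilon,u)\geqslant L_{\varepsilon,u}(x(\varepsilon,u),y^0)$ and $\nabla_xL_{\varepsilon,u}(x^0,y^0)=O(\varepsilon)$. Strong convexity therefore gives

$$
V(\varepsilon,u)\geqslant V^0+\varepsilon V^1(u)+\tfrac\sigma4\|x(\varepsilon,u)-x^0\|^2-O(\varepsilon^2). \tag{1}
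$$

Some of our results require the opposite estimate.

**Assumption 2.3.** *For every $u\in U$, we have $V(\varepsilon,u)\leqslant V^0+\varepsilon V^1(u)+O(\varepsilon^2)$ as $\varepsilon\downarrow0$.*

No uniformity in $u$ is required. Sufficient conditions are given in Section 4.

We say that *growth of order $k$* holds if $g(t)\geqslant\gamma\operatorname{dist}(t,T_a^0)^k$ on $T$ for some $\gamma>0$. To measure the degeneracy of a single index, put $s_i(t):=b_i-a_i^\top t$ and

$$
\begin{gathered}
I_j:=\{i\in I:s_i(t_j^0)=0\},\qquad M(j):=\{l:a_i^\top l=0,\ i\in I_j\},\\
K(j):=\{l:a_i^\top l\leqslant0,\ i\in I_j;\ \nabla g(t_j^0)^\top l=0\}.
\end{gathered}
$$

Since $t_j^0$ minimizes $g$ on $T$, we have $M(j)\subset K(j)$. Let $\Lambda(j)$ be the kernel of the restriction of the form $\nabla^2g(t_j^0)$ to $M(j)$, and set

$$
w_j:=\dim K(j)-\dim M(j),\qquad r_j:=\dim\Lambda(j).
$$

Thus $w_j$ measures the failure of strict complementarity in the lower level problem, $r_j$ is the corank of its reduced Hessian, and $w_j+r_j\leqslant p$.

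Finally, $\mathcal O_j$ denotes the ring of formal power series in $t-t_j^0$, and $\mathfrak m$ its maximal ideal. Smooth functions are mapped to $\mathcal O_j$ by Taylor expansion.

## 3. Main results

### 3.1. Equations satisfied by all active indices

Differentiating the solution with respect to $u$ produces equations that hold on the whole active set. The next lemma estimates their coefficients.

**Lemma 3.1.** *Fix $\varepsilon>0$ and polynomials $u,\phi$. Suppose that $f_*(\cdot,\varepsilon)$ is strongly convex with modulus $\sigma$ and that the problems $(\mathrm{SIP}(\varepsilon,u+s\phi))$, $s\in[a,b]$, satisfy the Slater condition. Let $x_s$ be their solutions, $y_s$ any multipliers, and $\mu(s):=\int\phi\,dy_s$. Then $\xi(s):=\varepsilon^{-1}dx_s/ds$ exists almost everywhere, and*

$$
\int_a^b\|\xi(s)\|^2ds\leqslant\frac{\mu(b)-\mu(a)}{\sigma\varepsilon}. \tag{2}
$$

*At each $s\in(a,b)$ where it exists,*

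$$
\phi(t)+\xi(s)^\top\nabla_xf(x_s,t,\varepsilon)=0\qquad\forall t\in T_a(\varepsilon,u+s\phi). \tag{3}
$$

**Proof.** Write $V_s:=V(\varepsilon,u+s\phi)$. The function $L_{\varepsilon,u+s\phi}(\cdot,y_s)$ is strongly convex and attains its minimum $V_s$ at $x_s$. Evaluating it at $x_{s'}$, which is feasible for the value $s'$, we obtain

$$
V_s+\varepsilon(s'-s)\mu(s)+\tfrac\sigma2\|x_{s'}-x_s\|^2\leqslant V_{s'}. \tag{4}
$$

Interchanging $s$ and $s'$ and adding gives

$$
\sigma\|x_{s'}-x_s\|^2\leqslant\varepsilon(s'-s)(\mu(s')-\mu(s)). \tag{5}
$$

Hence $\sum\|\Delta x\|^2/\Delta s\leqslant\varepsilon(\mu(b)-\mu(a))/\sigma$ for every partition of $[a,b]$. By the criterion of F. Riesz, $x_s$ is absolutely continuous and (2) holds.

If $t$ is active at $s$, then the function $s'\mapsto f(x_{s'},t,\varepsilon)+\varepsilon u(t)+\varepsilon s'\phi(t)$ is nonpositive and vanishes at $s$. Its derivative at $s$ is zero, which is (3). □

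Call $\phi\in\mathcal P_d$ *negligible on $U$* if, for every $u\in U$,

$$
\sup\Big\{\Big|\int\phi\,dy\Big| :\ y\text{ is a multiplier of }(\mathrm{SIP}(\varepsilon,u))\Big\}=o(\varepsilon).
$$

Let $\mathcal J_j\subset\mathcal O_j$ be the ideal generated by three families:

1. the polynomials negligible on $U$;
2. the linear forms in $t-t_j^0$ that vanish on $K(j)$;
3. the derivatives $l^\top\nabla g$, $l\in M(j)$.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold. If $m:=\dim\mathcal O_j/\mathcal J_j$ is finite, then $t_j^0$ splits generically into at most $m$ indices.*

**Proof.** The ring $\mathcal O_j$ is Noetherian, so finitely many members of the three families generate $\mathcal J_j$. We show that each is a limit of functions vanishing on $T_a(\varepsilon,u)\cap B_j$.

Let $\phi\ne0$ be negligible. Let $\xi_\phi(\varepsilon,u)$ be $\varepsilon^{-1}$ times the derivative of $x(\varepsilon,\cdot)$ at $u$ along $\phi$. It is measurable in $u$ and exists almost everywhere by Lemma 3.1. By (2), it tends to zero in $L^2$ on every compact segment in $U$ parallel to $\phi$. Fubini's theorem and bounded convergence show that $\xi_\phi(\varepsilon,\cdot)\to0$ in measure on $U$.

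Consequently, every sequence $\varepsilon\to0$ has a subsequence along which $\xi_\phi(\varepsilon,u)\to0$ for almost all $u$ and all chosen generators of the first family. For such $u$, the left-hand side of (3) converges to $\phi$ with all derivatives.

For the second family, we claim that $T_a(\varepsilon,u)\cap B_j\subset t_j^0+K(j)$ for small $\varepsilon$. Near $t_j^0$, the set $T-t_j^0$ coincides with a finitely generated cone. Each generator $l$ either belongs to $K(j)$ or satisfies $\nabla g(t_j^0)^\top l>0$. Suppose that a generator of the second kind has a positive coefficient in a representation of $t-t_j^0$, where $t$ is active. Then $-l$ is a feasible direction at $t$, and $F_{\varepsilon,u}$ increases along it, because $F_{\varepsilon,u}\to-g$ in $C^1$. This is impossible.

For the third family, both $l$ and $-l$ are feasible directions at all points of $T$ near $t_j^0$. Therefore $-l^\top\nabla F_{\varepsilon,u}$ vanishes at the active indices in $B_j$, and it converges to $l^\top\nabla g$ with all derivatives.

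Proposition 7.1 (see Appendix) now gives $\limsup N_j(\varepsilon,u)\leqslant m$ along the subsequence, for almost all $u$. The measure of $\{u:N_j(\varepsilon,u)>m\}$ thus tends to zero along it. Since the original sequence was arbitrary, the theorem follows. □

### 3.2. The phase rule

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold, and let $j\in J^0$.*

*i) If Assumption 2.3 holds and $d\geqslant4|J^0|$, then $t_j^0$ splits generically into at most*

$$
w_j+\binom{r_j+2}{2}\ \leqslant\ \binom{p+2}{2} \tag{6}
$$

*indices.*

*ii) If growth of order $k\geqslant2$ holds and $d\geqslant(k+1)|J^0|$, then $t_j^0$ splits generically into at most $\binom{w_j+r_j+k-1}{k-1}$ indices. Assumption 2.3 is not needed here.*

**Proof.** Choose $v_1,\dots,v_{w_j}$ among the linear forms $s_i$, $i\in I_j$, so that their common kernel in $\operatorname{span}K(j)$ is $M(j)$. Choose linear forms $z_1,\dots,z_{r_j}$ that are coordinates on $\Lambda(j)$.

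The forms $v,z$ and the linear parts of the generators in families 2 and 3 have no common nonzero kernel vector. Indeed, such a vector would lie successively in $\operatorname{span}K(j)$, in $M(j)$ and in $\Lambda(j)$, and would then be annihilated by $z$. Hence these forms together span $\mathfrak m/\mathfrak m^2$. It follows that, whenever $\mathcal J_j$ contains a power of $\mathfrak m$, the algebra $\mathcal O_j/\mathcal J_j$ is generated by $v$ and $z$.

Let us prove i). Suppose that $\phi\in\mathcal P_d$ vanishes on $T_a^0$. Take $\delta>0$ with $u\pm\delta\phi\in U$. Then $V^1(u\pm\delta\phi)=V^1(u)$. By (4), (1) and Assumption 2.3, every multiplier $y$ of $(\mathrm{SIP}(\varepsilon,u))$ satisfies

$$
\pm\varepsilon\delta\int\phi\,dy\leqslant V(\varepsilon,u\pm\delta\phi)-V(\varepsilon,u)\leqslant O(\varepsilon^2).
$$

Thus

$$
\int\phi\,dy=O(\varepsilon)\qquad\text{for all }\phi\in\mathcal P_d\text{ vanishing on }T_a^0. \tag{7}
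$$

Introduce the polynomials

$$
\pi_j(t):=\|t-t_j^0\|^2+\sum_{i\in I_j}s_i(t),\qquad \Pi:=\prod_{j\in J^0}\pi_j,\qquad \chi_j(t):=\prod_{j'\ne j}\|t-t_{j'}^0\|^4.
$$

The polynomial $\Pi$ is nonnegative on $T$ and vanishes there exactly on $T_a^0$. Let $\psi$ be a cubic monomial in $t-t_j^0$, or the product of some $s_i$, $i\in I_j$, with a coordinate of $t-t_j^0$. Then $\chi_j\psi\in\mathcal P_d$ and

$$
|\chi_j(t)\psi(t)|\leqslant C\operatorname{dist}(t,T_a^0)\,\Pi(t),\qquad t\in T.
$$

The distance tends to zero on the support of $y$, and $\int\Pi\,dy=O(\varepsilon)$ by (7). Hence $\chi_j\psi$ is negligible. Since $\chi_j$ is invertible in $\mathcal O_j$,

$$
\mathcal J_j\supset\mathcal I_j:=\mathfrak m^3+\sum_{i\in I_j}s_i\,\mathfrak m. \tag{8}
$$

The quotient $\mathcal O_j/\mathcal J_j$ is therefore spanned by the forms $v$ and the monomials in $z$ of degree at most two. Theorem 3.2 gives (6).

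Now let us prove ii). For any multiplier $y$ of $(\mathrm{SIP}(\varepsilon,u))$,

$$
\begin{aligned}
V(\varepsilon,u)&\leqslant L_{\varepsilon,u}(x^0,y)\\
&=V^0-\int g\,dy+\varepsilon\Big[\partial_\varepsilon f_*(x^0,0)+\int\big(\partial_\varepsilon f(x^0,t,0)+u\big)dy\Big]+O(\varepsilon^2).
\end{aligned}
$$

Limit points of $y$ are multipliers of the unperturbed problem, so the bracket is at most $V^1(u)+o(1)$. With (1), this yields $\int g\,dy=o(\varepsilon)$.

Multiply a monomial of degree $k$ in $t-t_j^0$ by $\prod_{j'\neq j}\|t-t_{j'}^0\|^{2\lceil k/2\rceil}$. The product belongs to $\mathcal P_d$ and its absolute value is at most $Cg$ on $T$, so it is negligible. Hence $\mathfrak m^k\subset\mathcal J_j$. The quotient is spanned by the monomials in $v,z$ of degree less than $k$, and Theorem 3.2 applies. □

### 3.3. Analytic data and exact bounds

For analytic data, the sets defined by our problems over bounded ranges of the variables are globally subanalytic. We use the following properties of such sets [11].

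- They are preserved by first-order definitions.
- The finite fibers of a subanalytic family have bounded cardinality.
- A subanalytic function of one variable is analytic and monotone on some interval $(0,\delta)$.
- A subanalytic set either contains a ball or is nowhere dense and of measure zero.

In particular, for each $u$ the number $N_j(\varepsilon,u)$ has a constant value $N_j(u)$ for all small $\varepsilon>0$. The level sets of $u\mapsto N_j(u)$ are subanalytic.

**Theorem 3.4.** *Let $f_*$ and $f$ be real analytic, and let Assumptions 2.1 and 2.2 hold. The following statements are valid for all $u\in U$ outside a nowhere dense set of measure zero.*

*i) If $t_j^0$ splits generically into at most $m$ indices, then $N_j(u)\leqslant m$.*

*ii) If growth of order 2 holds and $d\geqslant4|J^0|$, then $N_j(u)\leqslant p$.*

*iii) If growth of order 4 and Assumption 2.3 hold, and $d\geqslant4|J^0|$, then $N_j(u)\leqslant p(p+3)/2$.*

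*For every $p$, the bounds in ii) and iii) are attained, with polynomial data, on open sets of polynomials $u$.*

**Proof.** The indicator functions of $\{u:N_j(\varepsilon,u)>m\}$ converge pointwise to that of $\{u:N_j(u)>m\}$. The latter set therefore has measure zero, which proves i).

In case ii), Assumption 2.3 holds by Lemma 4.1 below, and $r_j=0$. The bound (6) is then at most $p$ unless $w_j=p$. In case iii), the bound (6) is at most $\binom{p+1}2+1\leqslant p(p+3)/2$ unless $r_j=p$. Two situations remain:

- $w_j=p$ and growth of order 2 holds, in which case $\mathcal I_j=\mathfrak m^2$;
- $r_j=p$ and growth of order 4 holds, in which case $I_j=\varnothing$ and $\mathcal I_j=\mathfrak m^3$.

In both situations,

$$
\pi_j\notin\mathcal I_j,\qquad g\geqslant\gamma'\pi_j^2\ \text{ on }T\text{ near }t_j^0 \tag{9}
$$

for some $\gamma'>0$. Put $m:=\dim\mathcal O_j/\mathcal I_j$. We must exclude the possibility that $N_j(u)=m$ on a ball $U'\subset U$. Suppose that this happens.

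By (1) and Assumption 2.3, $x(\varepsilon,u)-x^0=O(\varepsilon)$. Subanalyticity implies that $(x(\varepsilon,u)-x^0)/\varepsilon$ and $\partial_\varepsilon x(\varepsilon,u)$ have a common limit $\varkappa(u)$. Write $h:=h_{\varkappa(u)}$.

The function $\partial_\varepsilon F_{\varepsilon,u}$ vanishes on $T_a(\varepsilon,u)$, by the argument used for (3), and converges to $h$ with all derivatives. For almost all $u$, we may adjoin it to the approximations of the generators of $\mathcal I_j$ constructed in the proof of Theorem 3.2. Proposition 7.1 gives $m\leqslant\dim\mathcal O_j/(\mathcal I_j+(h))$, that is, $h\in\mathcal I_j$. This is a subanalytic condition on $u$. After shrinking $U'$, it holds for every $u\in U'$.

Fix such a $u$. Then $|h(t)|\leqslant C\|t-t_j^0\|\pi_j(t)$ on $T\cap B_j$. Moreover, $F_{\varepsilon,u}=-g+\varepsilon h+\varepsilon e_\varepsilon$ with $e_\varepsilon\to0$ in $C^2$. At an active index $t\in B_j$, the inequality $F_{\varepsilon,u}(t)\geqslant F_{\varepsilon,u}(t_j^0)$ yields

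$$
g(t)\leqslant\varepsilon\nabla e_\varepsilon(t_j^0)^\top(t-t_j^0)+o(\varepsilon)\pi_j(t). \tag{10}
$$

Let $y$ be any multiplier. Outside $B_j$ we have $\chi_j=o(1)\Pi$ on the support of $y$, so $\int_{T\setminus B_j}\chi_j\,dy=o(\varepsilon)$. Together with (7), this gives

$$
\int_{B_j}\chi_j\,(t-t_j^0)\,dy=O(\varepsilon),\qquad\int_{B_j}\chi_j\pi_j\,dy=O(\varepsilon).
$$

Multiplying (10) by $\chi_j$ and integrating over $B_j$, we obtain $\int_{B_j}g\,dy=o(\varepsilon^2)$. By (9) and the Cauchy–Schwarz inequality, $\int_{B_j}\pi_j\,dy=o(\varepsilon)$.

Thus $\chi_j\pi_j$ is negligible on $U'$. Since $\pi_j\notin\mathcal I_j$, Theorem 3.2 and statement i), applied on $U'$, give $N_j(u)\leqslant m-1$ almost everywhere in $U'$. This is a contradiction.

The last assertion is proved in Examples 5.1 and 5.2. □

### 3.4. A bound for a fixed value of the parameter

Assumptions 2.2 and 2.3 are not used in this subsection. We scale $T$ so that $T\subset[-1,1]^p$. Let $C_D$ be the Chebyshev polynomial of degree $D$. For $\rho>1$, let $E_\rho\subset\mathbb C$ be the closed region bounded by the ellipse $\{(\zeta+\zeta^{-1})/2:|\zeta|=\rho\}$.

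**Theorem 3.5.** *Fix $\varepsilon>0$. Suppose that:*

*a) $f_*(\cdot,\varepsilon)$ is strongly convex with modulus $\sigma$;*

*b) $f(\bar x,t,\varepsilon)\leqslant-\gamma-p\varepsilon$ on $T$ for some $\bar x$ and $\gamma>0$;*

*c) for all unit vectors $\xi$ and all $x$ with $f_*(x,\varepsilon)\leqslant f_*(\bar x,\varepsilon)$, the function $\xi^\top\nabla_xf(x,\cdot,\varepsilon)$ extends holomorphically from $T$ to a neighborhood of $E_\rho^p$, with absolute value at most $B$ on $E_\rho^p$.*

*Put $Y:=(f_*(\bar x,\varepsilon)-\min f_*(\cdot,\varepsilon))/\gamma$. Let $u(t)=\sum_{i=1}^p\theta_iC_D(t_i)$, where $D\geqslant1$ and $\theta$ is uniformly distributed in $[-1,1]^p$. Then*

$$
\Pr\{|T_a(\varepsilon,u)|>D^p\}\leqslant\frac{pB^2Y}{\sigma\varepsilon\sinh^2(D\log\rho)}.
$$

**Proof.** Evaluating the Lagrangian at $\bar x$ shows that all multipliers have mass at most $Y$. Apply Lemma 3.1 with $\phi=C_D(t_i)$. We obtain vectors $\xi_i$ with $\mathbb E\|\xi_i\|^2\leqslant Y/(\sigma\varepsilon)$ such that, almost surely, every active index solves

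$$
C_D(t_i)+\xi_i^\top\nabla_xf(x(\varepsilon,u),t,\varepsilon)=0,\qquad i=1,\dots,p. \tag{11}
$$

On $\partial E_\rho$ we have $|C_D|\geqslant\sinh(D\log\rho)$. By Markov's inequality, outside an event of the stated probability, $B\|\xi_i\|<\sinh(D\log\rho)$ for all $i$.

In that case, scaling the $\xi_i$ to zero deforms (11) into the system $C_D(t_i)=0$ without producing solutions on the boundary of $E_\rho^p$. The holomorphic map in (11) therefore has degree $D^p$. Its zero set is a compact analytic set, hence finite, and every zero has positive index. So there are at most $D^p$ zeros. □

When $p,\rho,B,Y,\sigma$ are fixed, a failure probability $\delta$ is achieved with $D=O(\log(1/(\varepsilon\delta)))$, independently of $n$.

## 4. Sufficient conditions for Assumption 2.3

Following [1], put $\Delta K(j):=\{l\in K(j)\setminus\{0\}:l^\top\nabla^2g(t_j^0)l=0\}$.

**Lemma 4.1.** *Let Assumptions 2.1 and 2.2 hold. Each of the following conditions implies Assumption 2.3.*

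*a) Growth of order 2 holds.*

*b) For each $u\in U$, problem (DLP) has a solution $\varkappa$ such that $\nabla h_\varkappa(t_j^0)^\top l<0$ whenever $h_\varkappa(t_j^0)=0$ and $l\in\Delta K(j)$.*

*c) The functions $t\mapsto\nabla_xf(x^0,t,0)^\top\varkappa$, $\varkappa\in\mathbb R^n$, realize arbitrary second-order Taylor polynomials at the points $t_j^0$, $j\in J^0$, simultaneously.*

**Proof.** It suffices to find a solution $\varkappa$ of (DLP) such that

$$
h_\varkappa\leqslant C\sqrt g\quad\text{on }T. \tag{12}
$$

Indeed, the constraint function at $x^0+\varepsilon\varkappa$ is then at most $-g+C\varepsilon\sqrt g+O(\varepsilon^2)\leqslant O(\varepsilon^2)$. A convex combination with the Slater point, with weight $O(\varepsilon^2)$, is feasible and has cost $V^0+\varepsilon V^1(u)+O(\varepsilon^2)$.

In case a), every solution of (DLP) satisfies (12), since $h_\varkappa(t_j^0)\leqslant0$.

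In case b), suppose that (12) fails. Then there are $j$ and points $t_\nu\to t_j^0$ of $T\setminus T_a^0$ with $h_\varkappa(t_\nu)/\sqrt{g(t_\nu)}\to\infty$. Hence $h_\varkappa(t_j^0)=0$ and $g(t_\nu)=o(\|t_\nu-t_j^0\|^2)$. Let $l$ be a limit direction of $t_\nu-t_j^0$. Taylor's formula and the lower level optimality conditions give $l\in\Delta K(j)$. But $\nabla h_\varkappa(t_j^0)^\top l\geqslant0$, a contradiction.

In case c), choose $\varkappa$ so that $h_\varkappa$ has zero value, zero gradient and negative definite Hessian at every $t_j^0$. It solves (DLP) by complementary slackness. Since $h_\varkappa\leqslant0$ near $T_a^0$, inequality (12) holds. □

Condition a) is the growth condition used in [10], and b) corresponds to Assumption 4.3 of [1]. Condition c) places no restriction on $g$. It holds, for example, when $x$ consists of the coefficients of a polynomial of sufficiently high degree that must stay below a given smooth function.

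## 5. Sharpness of the bounds

The first three examples have the form

$$
f_*=\tfrac12(x_0+1)^2+\tfrac12\sum_{k\geqslant1}x_k^2,\qquad f=-x_0+\sum_{k\geqslant1}x_k\varphi_k(t)-g(t),
$$

where $0\in T$, $\varphi_k(0)=0$, and $g\geqslant0$ vanishes on $T$ only at $0$. Here $x^0=0$, $T_a^0=\{0\}$, and Assumptions 2.1 and 2.2 hold.

A multiplier $y$ has mass $\lambda=1+x_0\to1$, and $x_k=-\int\varphi_k\,dy$. By duality, $\nu=y/\lambda$ maximizes

$$
\int\big(\varepsilon(u-u(0))-g\big)d\nu-\frac\lambda2\sum_k\Big(\int\varphi_k\,d\nu\Big)^2 \tag{13}
$$

over all probability measures on $T$.

In each example we choose $u^0$ and take arbitrary sequences $u\to u^0$, $\varepsilon\downarrow0$. We show that the rescaled measures $\nu$ are tight and that every weak limit has at least $N$ support points. It follows that there are at least $N$ active indices for all $u$ near $u^0$ and all small $\varepsilon$.

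**Example 5.1 ($p$ indices under quadratic growth).** Let $T=[0,1]^p$, $S(t)=\sum_it_i$, and
$$g=\tfrac12S^2+\sum_{i<l}t_it_l,\qquad\varphi_i=t_i,\qquad u^0=S.$$
Substitute $t=\varepsilon z$ and divide (13) by $\varepsilon^2$. Comparison with the unit mass at $0$ bounds the second moments. Every limit measure maximizes

$$
\int(S-g)\,d\nu-\tfrac12\Big\|\int z\,d\nu\Big\|^2
$$

over probability measures on $\mathbb R^p_+$. With $\bar S=\int S\,d\nu$, this expression is at most $\bar S-\frac12(1+1/p)\bar S^2$. Equality requires that $\nu$ be concentrated on the coordinate axes, that $S$ be constant on its support, and that the coordinates of its mean be equal. The unique maximizer is therefore uniform on the $p$ points $\frac p{p+1}e_i$.

**Example 5.2 ($p(p+3)/2$ indices under fourth-order growth).** Take the measure $\nu^*$ and the forms $\phi_3,\phi_5$ from Proposition 7.2. Put $\phi=\phi_3+\phi_5$, $\Sigma=\int zz^\top d\nu^*$, and

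$$
g=\|t\|^4+\phi_5(t),\qquad u^0=t^\top\Sigma t+2\|t\|^2-\phi_3(t).
$$

Let $T=[-\delta,\delta]^p$ be so small that $g\geqslant\frac12\|t\|^4$ on it. The functions $\varphi_k$ are the $t_i$ and the $t_it_l$, for all ordered pairs $(i,l)$. Condition c) of Lemma 4.1 holds.

Substitute $t=\sqrt\varepsilon z$, and let $m_1,m_2$ be the first and second moments of $\nu$. Divided by $\varepsilon^2$, the functional (13) becomes

$$
\frac{a^\top m_1}{\sqrt\varepsilon}-\frac{\lambda\|m_1\|^2}{2\varepsilon}+\langle A,m_2\rangle-\frac\lambda2\|m_2\|_F^2-\int\big(\|z\|^4+\sqrt\varepsilon\,\phi_\varepsilon\big)d\nu . \tag{14}
$$

Here $a\to0$, $A\to\Sigma+2\,\mathrm{Id}$, and $\phi_\varepsilon\to\phi$ in $C^1$ on compact sets. The last integrand is at least $\|z\|^4/3-1$ on $T/\sqrt\varepsilon$.

Comparison with $\nu^*$ shows that the fourth moments are bounded and that $m_1\to0$. The supports are bounded as well. To see this, note that $\varepsilon^{-2}F_{\varepsilon,u}(\sqrt\varepsilon z)$ equals $-\|z\|^4-\sqrt\varepsilon\phi_\varepsilon$ plus a quadratic polynomial whose second-order coefficients are bounded. This function has a maximizer in a fixed ball, so its linear coefficients are bounded too. Hence all its maximizers lie in a fixed ball.

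The first two terms of (14) have sum at most $\|a\|^2/(2\lambda)\to0$, and they vanish for $\nu^*$. Up to a constant, the other terms converge to

$$
-\tfrac12\|m_2-\Sigma\|_F^2-\int(\|z\|^2-1)^2d\nu .
$$

Thus every limit $\bar\nu$ is concentrated on the unit sphere and has the same moments of degree at most two as $\nu^*$.

Let $R^2=\operatorname{tr}m_2\to1$. By Proposition 7.2 a), there is a probability measure $\nu'\to\nu^*$ on $R\cdot\operatorname{supp}\nu^*$ with the same moments $m_1,m_2$ as $\nu$. Since $\int\|z\|^4d\nu\geqslant R^4=\int\|z\|^4d\nu'$, optimality in (14) gives $\int\phi_\varepsilon\,d\nu\leqslant\int\phi_\varepsilon\,d\nu'$. In the limit, $\int\phi\,d\bar\nu\leqslant\int\phi\,d\nu^*$. By Proposition 7.2 b), $\bar\nu$ has at least $p(p+3)/2$ support points.

**Example 5.3 (Assumption 2.3 cannot be omitted from Theorem 3.3 i)).** Let $T=[-1,1]$, $g=t^k$ with $k=4N$, and $u^0=t$. Let the functions $\varphi$ be $t^3,t^5,\dots,t^{2N-1}$. Substitute $t=\eta z$ with $\eta^{k-1}=\varepsilon$, and write $m_l=\int z^ld\nu$. Divided by $\eta^k$, the functional (13) becomes

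$$
\int\big((1+o(1))z+O(\eta z^2)-z^k\big)d\nu-\frac\lambda2\sum_{l=3,5,\dots,2N-1}\eta^{2l-k}m_l^2 .
$$

Every nonzero odd polynomial takes both signs on $[-1,1]$. Hence some probability measure on this interval has $m_1>0$ and $m_3=m_5=\dots=m_{2N-1}=0$. After a fixed contraction toward $0$, it gives the functional a value bounded away from zero from below.

The optimal measures therefore have bounded $k$-th moments. Since $2l<k$, their limits satisfy $m_1>0$ and $m_3=m_5=\dots=m_{2N-1}=0$. If a limit had fewer than $N$ support points $z_s$, then integrating $z\prod_{z_s\ne0}(1-z^2/z_s^2)$ would give $m_1=0$. So at least $k/4$ indices arise for an open set of $u$, although $p=1$.

**Example 5.4 (genericity cannot be omitted).** Let $T=[0,1]^2$, $n=1$, $f_*=\frac12(x+1)^2$, $u=0$, and

$$
f=-x-(t_1+t_2-\varepsilon)^2-\prod_{i=1}^N(t_1-i\varepsilon/N)^2 .
$$

Growth of order 2 holds, the solution is $x=0$, and the index $0$ splits into exactly $N$ indices.

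**Example 5.5 (the order in Theorem 3.5 is sharp).** Let $T=[-1,1]^p$ and $\beta=(2m+1)^{-p}\rho^{-2mp}$. For nonzero $\alpha\in\{0,\dots,2m\}^p$, let $C_\alpha(t)=\prod_iC_{\alpha_i}(t_i)$. Put

$$
f_*=\tfrac12(x_0-1)^2+\tfrac12\sum_\alpha x_\alpha^2,\qquad f=x_0+\beta\sum_\alpha x_\alpha C_\alpha(t).
$$

For $p\varepsilon\leqslant1$, Theorem 3.5 applies with $\sigma=1$, $B=2$ and $Y=9/2$. For $u=0$ the solution is $x=0$, with the product Chebyshev measure as a multiplier.

For any $u$ with $|u|\leqslant p$ on $T$, inequality (5) gives $\|x(\varepsilon,u)\|=O(\sqrt\varepsilon)$, uniformly in $m$. A multiplier thus has mass $1+O(\sqrt\varepsilon)$ and satisfies $\int C_\alpha\,dy=O(\sqrt\varepsilon/\beta)$.

Let $P\ne0$ have degree at most $m$ in each variable. The Chebyshev coefficients of $P^2\geqslant0$ satisfy $|c_\alpha|\leqslant2^pc_0$. Hence $\int P^2dy>0$ for $m=\lfloor c\log(1/\varepsilon)\rfloor$, provided that $c=c(p,\rho)>0$ and $\varepsilon$ are small. No such $P$ vanishes on the active set, which therefore has at least $(m+1)^p$ points.

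## 6. Comparison with known results

The closest work is [1]. It assumes that the perturbed active sets are finite and of bounded size, and its main theorems assume that the solution and the active indices have derivatives. Theorem 3.1 of [1] then places these derivatives in the solution set of a quadratic problem on $K(j)$, which may be infinite. We assume finiteness only at $\varepsilon=0$, and we do not need derivatives of the indices: in Example 5.2 they move at the rate $\sqrt\varepsilon$. In exchange, we need strong convexity and a generic direction.

When $w_j=r_j=0$, the bound (6) equals one, in agreement with the reduction theory [2; 3]. Formula (6) thus bounds the effect of each of the two ways in which that theory can fail.

Carathéodory's theorem provides a multiplier with at most $n$ atoms. Applied to a limit problem, it provides sparse multipliers for that problem. It does not count the active indices at $\varepsilon>0$, as Example 5.4 shows. The genericity theory [6] does count them, but it first removes the higher degeneracies of the unperturbed problem. We know of no earlier generic splitting bound that is independent of both $n$ and the order of contact.

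Several ingredients come from other work.

- Conditions of the type (12) go back to Kawasaki [8]; see also [9].
- Almost everywhere differentiability of minimizers of strongly convex families was proved by Ross and Witt Nyström [12].
- The derivative of a solution with respect to the data is used to count active constraints in shape-restricted regression [13].
- Bounding zeros by the dimension of a local algebra is classical [14].
- Polyanskiy and Wu [15] used zeros of holomorphic functions to obtain logarithmic support bounds for one-dimensional mixture estimators, without perturbation.

The new step is the use of (2) and (3) to turn small moments of the multiplier into equations for the entire active set.

We have not decided whether $\binom{p+2}2$ itself can be attained in Theorem 3.3 i) when growth of order 4 fails. Example 5.2 shows that this bound exceeds the optimal one by at most one.

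## 7. Appendix

**Proposition 7.1.** *Let $\phi_1,\dots,\phi_q$ be smooth near $t^0$, and let their Taylor series generate an ideal of finite codimension $m$. Let $\psi_{i,\nu}\to\phi_i$ with all derivatives on a neighborhood of $t^0$. If the sets $Z_\nu$ shrink to $t^0$ and consist of common zeros of $\psi_{1,\nu},\dots,\psi_{q,\nu}$, then $\limsup|Z_\nu|\leqslant m$.*

**Proof.** Otherwise we may assume that each $Z_\nu$ consists of exactly $m+1$ points $z_0,\dots,z_m$. The Kergin interpolant of a smooth function $\psi$ belongs to $\mathcal P_m$ and agrees with $\psi$ on $Z_\nu$. By [16], it equals

$$
\mathcal K_\nu\psi(t)=\sum_{k=0}^m\int_{\Delta_k}D^k\psi\Big(\sum_{i=0}^k\theta_iz_i\Big)[t-z_0,\dots,t-z_{k-1}]\,d\theta,
$$

where $\Delta_k$ is the standard simplex, of volume $1/k!$.

The subspace of $\mathcal P_m$ vanishing on $Z_\nu$ has codimension $m+1$. Along a subsequence, these subspaces converge to a subspace $W$ of the same codimension. For any polynomial $P$, the interpolant $\mathcal K_\nu(P\psi_{i,\nu})$ vanishes on $Z_\nu$ and converges to the Taylor polynomial of $P\phi_i$ of degree $m$. Thus $W$ contains the truncation of every element of the ideal. The codimension of the ideal is then at least $m+1$, a contradiction. □

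**Proposition 7.2.** *Let $N=p(p+3)/2$. There exist a probability measure $\nu^*$ on the unit sphere of $\mathbb R^p$, with mean zero and $N$ atoms, and forms $\phi_3,\phi_5$ of degrees 3 and 5, with the following properties.*

*a) The evaluations at the atoms form a basis of the space of linear functionals on $\mathcal P_2$ that annihilate $\|z\|^2-1$.*

*b) Let $\nu$ be a probability measure on the sphere with the same moments of degree at most two as $\nu^*$. If $\int(\phi_3+\phi_5)\,d\nu\leqslant\int(\phi_3+\phi_5)\,d\nu^*$, then $\nu$ has at least $N$ support points.*

**Proof.** We construct $\nu^*$ by induction, so that a) holds and $\nu^*$ is the only nonnegative measure on the sphere with its moments of degrees $0,1,2,3,5$. For $p=1$, take equal masses at $\pm1$.

For $p\geqslant2$, write $z=(z_1,z')$, $\alpha=\cos(2\pi/5)$ and $\beta=\cos(4\pi/5)$. Distribute the mass as follows:

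- mass $1/5$ at the pole $z_1=1$;
- mass $2/5$ on the section $z_1=\alpha$, as a scaled copy of the measure for dimension $p-1$;
- mass $2/5$ on the section $z_1=\beta$, uniformly on the $p$ vertices of an inscribed regular simplex.

The mean is zero, and the number of atoms is $1+(p-1)(p+2)/2+p=N$.

Let $\nu$ have the same moments of the listed degrees. The polynomial $1-C_5(z_1)$ is nonnegative on the sphere and has zero integral, so $\nu$ is concentrated on the pole and the two sections. The moments of $1,z_1,z_1^2$ determine the three masses.

Let $P$ be a form in $z'$. If its degree is 1 or 2, the integrals of $P$ and $z_1P$ determine the integral of $P$ over each section. If its degree is 3, the integrals of $P$ and $z_1^2P$ do so, since $\alpha^2\ne\beta^2$.

In the barycentric coordinates $\lambda_i$ of the simplex, the section $z_1=\beta$ is $\sum\lambda_i^2=1$. On it, the cubic $\sum\lambda_i^2(1-\lambda_i)$ is nonnegative and vanishes only at the vertices. Hence $\nu=\nu^*$ on this section. The moments of degree 5 on the section $z_1=\alpha$ are now determined too, and the induction hypothesis gives $\nu=\nu^*$.

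Next, let a signed measure on the atoms annihilate $\mathcal P_2$. The same argument shows that its three total masses vanish, as do its first moments on each section. It therefore vanishes at the pole and on the simplex, and by induction on the remaining section. The $N$ evaluations are thus independent. Since $\dim\mathcal P_2=N+1$, this proves a).

Finally, let $\mathcal N$ be the compact set of probability measures on the sphere that have fewer than $N$ support points and the same moments of degree at most two as $\nu^*$. If it is empty, take $\phi_3=\phi_5=0$. Otherwise, consider the vectors of moments of degrees 3 and 5.

The vector of $\nu^*$ does not lie in the convex hull of the vectors of members of $\mathcal N$. If it did, uniqueness would make $\nu^*$ a convex combination of members of $\mathcal N$, and by a) each of them would equal $\nu^*$. This convex hull is compact, so strict separation provides $\phi_3$ and $\phi_5$ satisfying b). □

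## References

1. Kostyukova O. I., Tchemisova T. V. Parametric semi-infinite programming problems: properties of solution functions. *Proceedings of the Institute of Mathematics of the NAS of Belarus*, 2026, vol. 34, no. 1s, pp. 32–49.

2. Hettich R., Jongen H. Th. Semi-infinite programming: conditions of optimality and applications. *Optimization Techniques, Part 2*. Springer, 1978, pp. 1–11.

3. Hettich R., Kortanek K. O. Semi-infinite programming: theory, methods, and applications. *SIAM Review*, 1993, vol. 35, pp. 380–429.

4. Duval V., Peyré G. Exact support recovery for sparse spikes deconvolution. *Foundations of Computational Mathematics*, 2015, vol. 15, pp. 1315–1355.

5. Spingarn J. E., Rockafellar R. T. The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research*, 1979, vol. 4, pp. 425–430.

6. Jongen H. Th., Stein O. On generic one-parametric semi-infinite optimization. *SIAM Journal on Optimization*, 1997, vol. 7, pp. 1103–1137.

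7. Jiang X., He C., Hong M., Zhang S. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409, 2026.

8. Kawasaki H. An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems. *Mathematical Programming*, 1988, vol. 41, pp. 73–96.

9. Shapiro A. On Lipschitzian stability of optimal solutions of parametrized semi-infinite programs. *Mathematics of Operations Research*, 1994, vol. 19, pp. 743–752.

10. Bonnans J. F., Shapiro A. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

11. van den Dries L., Miller C. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 1996, vol. 84, pp. 497–540.

12. Ross J., Witt Nyström D. Differentiability of the argmin function and a minimum principle for semiconcave subsolutions. arXiv:1808.04402.

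13. Meyer M., Woodroofe M. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 2000, vol. 28, pp. 1083–1104.

14. Arnold V. I., Gusein-Zade S. M., Varchenko A. N. *Singularities of Differentiable Maps*, vol. 1. Birkhäuser, 1985.

15. Polyanskiy Y., Wu Y. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

16. Micchelli C. A., Milman P. A formula for Kergin interpolation in $\mathbb R^k$. *Journal of Approximation Theory*, 1980, vol. 29, pp. 294–296.
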